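\documentclass[reqno]{amsart}

\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ee}{\mathrm{e}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A short proof of Schlemm's theorem on nested Bernoulli trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_n(x)$ be the probability of exactly $nx$ successes in $n$ Bernoulli trials with success probability $x$, interpolated by the Gamma function. Schlemm showed that the iterates of $P_n$ converge, from every starting point in $(0,1)$, to the unique fixed point in that interval, and that this point is asymptotic to $(2\pi n)^{-1/3}$ as $n\to\infty$. We give a short proof that treats all $n$ alike and needs no numerical verification. It rests on the observation that $xP_n(x)$ is increasing, which, together with convexity, makes the logarithmic distance to the fixed point decrease along the iteration.
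\end{abstract}

\maketitle

\section{Introduction and main results}

A frequentist expects $n$ independent trials with success probability $p$ to produce $np$ successes. That they do so exactly is again a random event, and its probability can be examined by running the whole experiment $n$ times. By repeating this step, \citet{schlemm} arrived at the recursion
\begin{equation}
\label{eq-recursion}
p_{0,n}=p,\qquad p_{k,n}=P_n(p_{k-1,n}),\quad k\geq1,
\end{equation}
where
\begin{equation*}
P_n(x)=\binom{n}{nx}x^{nx}(1-x)^{n(1-x)},\qquad \binom{n}{t}=\frac{\Gamma(n+1)}{\Gamma(t+1)\Gamma(n-t+1)}.
\end{equation*}
With the convention $0^0=1$, the function $P_n$ is positive and continuous on $[0,1]$, and $P_n(0)=P_n(1)=1$. It maps $(0,1)$ into itself (Lemma~\ref{lem-shape}), so the recursion is well defined. As usual, $a_n\sim b_n$ means that $a_n/b_n\to1$.

Schlemm obtained two results about this array. In the first, the number $k$ of stages is fixed.

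\begin{theorem}[Schlemm]
\label{thm-k-fixed}
Let $k$ be a positive integer and $p\in(0,1)$. Then $p_{k,n}\sim\alpha_k(2\pi n)^{-\beta_k}$ as $n\to\infty$, where
\begin{equation*}
\alpha_k=[p(1-p)]^{(-1/2)^k},\qquad \beta_k=\frac{1-(-1/2)^k}{3}.
\end{equation*}
In particular, $\alpha_k\to1$ and $\beta_k\to1/3$ as $k\to\infty$.
\end{theorem}

The second and main result lets the number of stages grow first.

\begin{theorem}[Schlemm]
\label{thm-n-fixed}
For each positive integer $n$, the equation $P_n(x)=x$ has exactly one solution $p_n$ in $(0,1)$, and $\lim_{k\to\infty}p_{k,n}=p_n$ for every initial value $p\in(0,1)$. Moreover, $p_n\sim(2\pi n)^{-1/3}$ as $n\to\infty$.
\end{theorem}

The only earlier proof of Theorem~\ref{thm-n-fixed} that we know of is the original one. It establishes the log-convexity of $P_n$ by comparing two power series, with the help of bounds for the polygamma functions of all odd orders. Convergence is then derived from a study of the basin of attraction of $p_n$. This requires the estimates $|P_n'(p_n)|<1$ and, for $n\geq3$, $P_n(P_n(1/2))<1/2$. Each takes a separate calculation, with small values of $n$ handled individually.

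We replace both estimates and the study of the basin by the observation that $xP_n(x)$ is increasing. This property and the log-convexity are read off together from the first derivative of $\log P_n$. They confine $P_n(x)$ between $x$ and $p_n^2/x$, and convergence follows in a few lines.

The tools are not new. Bounding a map by a decreasing involution, here $x\mapsto p_n^2/x$, is the enveloping method of population dynamics \citep{cull}. For Lyapunov functions in that setting see \citet{fisher}, and for their relation to enveloping see \citet{rubio}. The digamma inequalities we use are classical; sharper ones can be found in \citet{alzer}. We prove the little that we need of all this. From \citet{schlemm} we keep the use of log-convexity to obtain a unique fixed point, and the induction for Theorem~\ref{thm-k-fixed}, which is included for completeness.

\section{Proofs}

We take for granted three textbook facts about the Gamma function on $(0,\infty)$ and its logarithmic derivative $\psi=\Gamma'/\Gamma$ \citep[Chapter 6]{abramowitz}:
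\begin{equation*}
\Gamma(t+1)=t\,\Gamma(t),\qquad \psi'(t)=\sum_{j=0}^\infty\frac1{(t+j)^2},\qquad \Gamma(t+1)\sim\sqrt{2\pi t}\;t^t\ee^{-t}\quad(t\to\infty).
\end{equation*}
They will be applied to the familiar expression of a binomial probability through Poisson probabilities,
\begin{equation}
\label{eq-factorisation}
P_n(x)=\frac{h(nx)\,h(n-nx)}{h(n)},\qquad h(t)=\frac{t^t\ee^{-t}}{\Gamma(t+1)},
\end{equation}
which is verified by cancelling the powers of $n$ and $\ee$.

\begin{lemma}
\label{lem-Stirling}
If $nx_n\to\infty$ and $n(1-x_n)\to\infty$, then $P_n(x_n)\sim[2\pi nx_n(1-x_n)]^{-1/2}$.
\end{lemma}
\begin{proof}
Insert Stirling's formula $h(t)\sim(2\pi t)^{-1/2}$ into \eqref{eq-factorisation}.
\end{proof}

This is enough for the first theorem.

\begin{proof}[Proof of Theorem~\ref{thm-k-fixed}]
The case $k=1$ is Lemma~\ref{lem-Stirling} with $x_n=p$. If the claim holds for some $k\geq1$, then $p_{k,n}\to0$ and $np_{k,n}\to\infty$, because $0<\beta_k<1$. The lemma therefore gives
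\begin{equation*}
p_{k+1,n}\sim(2\pi n\,p_{k,n})^{-1/2}\sim\alpha_k^{-1/2}(2\pi n)^{-(1-\beta_k)/2}=\alpha_{k+1}(2\pi n)^{-\beta_{k+1}}.\qedhere
\end{equation*}
\end{proof}

The next lemma contains everything we need to know about $P_n$ for fixed $n$.

\begin{lemma}
\label{lem-shape}
Let $n$ be a positive integer. Then $P_n$ maps $(0,1)$ into itself, and
\begin{enumerate}
\item[(a)] $xP_n(x)$ is strictly increasing on $(0,1)$;
\item[(b)] $P_n$ has a fixed point $p_n\in(0,1)$, with $P_n(x)>x$ on $(0,p_n)$ and $P_n(x)<x$ on $(p_n,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The series for $\psi'$ shows that $\psi$ is strictly increasing and $\psi'$ is strictly decreasing. The mean value theorem, applied to $\log\Gamma(t+1)-\log\Gamma(t)=\log t$ and to its derivative $\psi(t+1)-\psi(t)=1/t$, thus gives
\begin{equation*}
\psi(t)<\log t<\psi(t+1),\qquad \psi'(t+1)<1/t\qquad(t>0).
\end{equation*}
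Hence $u(t)=-(\log h)'(t)=\psi(t+1)-\log t$ satisfies $0<u(t)<1/t$ and is strictly decreasing. Clearly $u(t)\to\infty$ as $t\to0$. It follows that
\begin{equation*}
(\log P_n)'(x)=n\,u(n-nx)-n\,u(nx),\qquad 0<x<1,
\end{equation*}
exceeds $-1/x$, is strictly increasing, and tends to $\infty$ as $x\to1$.

The first property says that $\log(xP_n(x))$ has positive derivative, which proves (a). By the second, $\log P_n$, and hence $P_n$, is strictly convex on $[0,1]$. As $P_n(0)=P_n(1)=1$, we get $P_n<1$ on $(0,1)$. By the third, $P_n(x)-x$ is negative just to the left of $1$. Being positive at $0$, it has a zero $p_n\in(0,1)$. A strictly convex function that vanishes at $p_n$ and $1$ is negative between these points and positive to the left of $p_n$, which proves (b).
\end{proof}

Properties (a) and (b) alone force the iteration to converge. This is a simple instance of enveloping.

\begin{lemma}
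\label{lem-fixedpoint}
Let $f:(0,1)\to(0,1)$ be continuous, with a fixed point $q$ such that $f(x)>x$ for $x<q$ and $f(x)<x$ for $x>q$. If $xf(x)$ is strictly increasing, then the sequence defined by $x_{k+1}=f(x_k)$ converges to $q$ for every $x_0\in(0,1)$.
\end{lemma}
\begin{proof}
Comparing $xf(x)$ with $qf(q)=q^2$, we find
\begin{equation*}
\frac xq<\frac{f(x)}q<\frac qx\quad\text{if }x<q,\qquad\qquad \frac qx<\frac{f(x)}q<\frac xq\quad\text{if }x>q.
\end{equation*}
So $V(x)=|\log(x/q)|$ satisfies
\begin{equation}
\label{eq-Lyapunov}
V(f(x))<V(x)\qquad\text{for all }x\neq q.
\end{equation}
In particular, the sequence $V(x_k)$ is non-increasing and has a limit $r$. All terms $x_k$ are at least $q\ee^{-V(x_0)}$. Those that exceed $q$, if any, are no larger than the first of them, because $V$ is strictly increasing on $[q,1)$. The sequence thus stays in a compact subset of $(0,1)$ and has an accumulation point $y\in(0,1)$. By continuity, $V(y)=r=V(f(y))$. Now \eqref{eq-Lyapunov} forces $y=q$, so $r=0$ and $x_k\to q$.
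\end{proof}

It remains to combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm-n-fixed}]
By Lemma~\ref{lem-shape}, the point $p_n$ is the only fixed point of $P_n$ in $(0,1)$, and Lemma~\ref{lem-fixedpoint} applies with $f=P_n$ and $q=p_n$. Hence the sequence \eqref{eq-recursion} converges to $p_n$ for every $p\in(0,1)$.

To locate $p_n$, fix $c>0$ and put $x_n=c(2\pi n)^{-1/3}$. Lemma~\ref{lem-Stirling} gives
\begin{equation*}
\frac{P_n(x_n)}{x_n}\sim(2\pi n\,x_n^3)^{-1/2}=c^{-3/2}.
\end{equation*}
For all large $n$, Lemma~\ref{lem-shape}(b) therefore yields $x_n<p_n$ if $c<1$, and $x_n>p_n$ if $c>1$. Since $c$ can be taken arbitrarily close to $1$ on either side, $(2\pi n)^{1/3}p_n\to1$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Abramowitz and Stegun(1972)]{abramowitz}
Abramowitz, M. and I.~A. Stegun (Eds.) (1972).
\emph{Handbook of Mathematical Functions with Formulas, Graphs, and Mathematical Tables}. New York: Dover.

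\bibitem[Alzer(1997)]{alzer}
Alzer, H. (1997).
On some inequalities for the gamma and psi functions.
\emph{Math. Comp.} 66, 373--389.

\bibitem[Cull(2007)]{cull}
Cull, P. (2007).
Population models: stability in one dimension.
\emph{Bull. Math. Biol.} 69, 989--1017.

\bibitem[Fisher et~al.(1979)]{fisher}
Fisher, M.~E., B.~S. Goh and T.~L. Vincent (1979).
Some stability conditions for discrete-time single species models.
\emph{Bull. Math. Biol.} 41, 861--875.

\bibitem[Rubi\'o-Masseg\'u and Ma\~nosa(2007)]{rubio}
Rubi\'o-Masseg\'u, J. and V. Ma\~nosa (2007).
On the enveloping method and the existence of global Lyapunov functions.
\emph{J. Difference Equ. Appl.} 13, 1029--1035.

\bibitem[Schlemm(2013)]{schlemm}
Schlemm, E. (2013).
On the expected number of successes in a sequence of nested Bernoulli trials.
arXiv:1303.4979.

\end{thebibliography}

\end{document}
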